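\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\var}{\mathop{\rm var}}

\begin{document}

\centerline{\Large\bf A simple proof of asymptotic normality}
\vspace{0.3cm}
\centerline{\Large\bf in the P-Spline-GARCH models}
\vspace{0.5cm}
\centerline{Claude. Autonomous unpublished manuscript}

\begin{abstract}
\noindent The asymptotic normality of the P-spline smoother of log-squared returns, due to Feng and H\"ardle (2020), is given a short proof. The weights of the smoother are values of a spline, whatever the penalty, and hence vary slowly. This reduces the result to the martingale central limit theorem. No spline asymptotics, equivalent kernels or mixing theory are used. The proof applies to any $o(n)$ number of knots and any smoothing parameter, under GARCH, APARCH and EGARCH models of all orders. It also shows that the long-run variance of the errors is positive.
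\end{abstract}

\section{Introduction}

P-spline (penalized spline) regression (Eilers and Marx, 1996) estimates a trend by ridge regression on a spline basis. For independent errors, its bias and variance are studied e.g. in Claeskens et al. (2009) and Xiao (2019), and central limit theorems are derived from equivalent kernels in Li and Ruppert (2008) and Xiao et al. (2012). Feng and H\"ardle (2020), hereafter FH20, applied this smoother to the logarithms of squared returns in order to estimate a slowly changing scale function in GARCH-type models. The main theoretical result on their P-Spline-GARCH, Theorem 3 of FH20, states that the estimated trend is asymptotically normal.

The proof in FH20, which is the only one known to us, draws on two bodies of theory. For the smoother it uses the variance asymptotics of Claeskens et al. (2009), an approximation by equivalent kernels and a comparison with the weights of regression splines. For the errors it uses moment generating functions, the geometric ergodicity theorems of Carrasco and Chen (2002) and Lee and Shin (2004), and the central limit theorem of Peligrad and Utev (1997) for weighted mixing sequences. It also divides by the long-run variance, whose positivity is not checked.

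We show that neither body of theory is needed. Between two knots the weights are values of a polynomial of fixed degree. One inequality for such polynomials, in which the penalty does not appear, replaces all of the spline asymptotics. Iterating the volatility recursion replaces the mixing theory. The limit then follows from two textbook results, the martingale central limit theorem and the ergodic theorem. Several assumptions of FH20 turn out to be superfluous.

The individual tools have earlier sources. Huang (2003) obtained asymptotic normality of unpenalized splines with independent errors by comparing norms on the spline space. The martingale approximation is due to Gordin (1969) and Hannan (1973, 1979). Our Lemma 2 is a known result of this type, see Peligrad and Utev (2006) and Proposition 2.2 of Dedecker et al. (2011), and we include its proof. Caron and Dede (2018) applied Hannan's theorem to polynomial and ANOVA designs of fixed dimension. Products of random matrices are standard in GARCH theory (Bougerol and Picard, 1992; Berkes et al., 2003), as is approximation by finitely many innovations (H\"ormann, 2008). Our contribution is to observe that a penalized spline fits Hannan's scheme for every penalty, and to give a direct argument for non-degeneracy.

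Section 2 treats the smoother under general stationary errors. The theorem for the Semi-GARCH models follows in Section 3, and Section 4 contains some closing comments. The three lemmas are proved in the appendix.

\section{The P-spline smoother under stationary errors}

\subsection{The model and the weights}

Let
\begin{equation}\label{model}
y_t=m(\tau_t)+\zeta_t,\qquad \tau_t=(t-0.5)/n,\quad t=1,\dots,n,
\end{equation}
where $m$ is deterministic and $\zeta_t$ is centered and stationary with autocovariances $\gamma_\zeta(l)$. Fix a degree $p\ge1$. For $K$ knots $x_j=j\delta$, where $\delta=1/(K+1)$, put
$$b(x)=\big(1,x,\dots,x^p,(x-x_1)_+^p,\dots,(x-x_K)_+^p\big)',\qquad x_+=\max(0,x).$$
Let $T$ be the matrix with rows $b(\tau_t)'$, and let $D$ be diagonal with $p+1$ zeros followed by $K$ ones. With the penalty $\lambda^*=\lambda^{2p}$, the P-spline estimator at $\tau$ is
\begin{equation}\label{weights}
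\hat m(\tau)=\sum_{t=1}^n w_ty_t,\qquad w_t=b(\tau_t)'u,\qquad u=(T'T+\lambda^*D)^{-1}b(\tau).
\end{equation}
Only one condition is imposed on the smoother.

\medskip
{\bf B1.} {\it $K=o(n)$. The values $\lambda\ge0$ and $\tau\in[0,1]$ are non-random and may depend on $n$ in any way.}
\medskip

Each interval $[j\delta,(j+1)\delta)$, $0\le j\le K$, contains at least $\lfloor n\delta\rfloor$ design points. We take $n$ so large that $n\delta\ge p+1$. Then $T$ has full column rank, so $u$ is well defined and $w=Tu\ne0$. Let $\|\cdot\|$ be the Euclidean norm. Put $a_t=w_t/\|w\|$ for $1\le t\le n$ and $a_t=0$ for all other integers $t$, and define
$$\Delta_n^2=\max_t a_t^2+\sum_{t\in\mathbb Z}(a_{t+1}-a_t)^2 .$$

\begin{lemma}
There is a constant $C$, depending only on $p$, such that $\Delta_n^2\le C/(n\delta)$. In particular, $\Delta_n\to0$ under B1.
\end{lemma}

The proof uses nothing about the vector $u$ except that it is non-zero. This is why the inverse in (\ref{weights}) never has to be analyzed.

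\subsection{Sums with slowly varying weights}

Let $\varepsilon_t$, $t\in\mathbb Z$, be i.i.d. and ${\cal F}_t=\sigma(\varepsilon_s,s\le t)$. Write $\|\cdot\|_2$ for the $L^2$-norm and
$$P_tX=E(X|{\cal F}_t)-E(X|{\cal F}_{t-1}).$$
The $P_t$ are mutually orthogonal projections in $L^2$. We use Hannan's condition in the following form.

\medskip
{\bf B2.} {\it $\zeta_t$ is a fixed measurable function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$ with mean zero and finite variance, and the numbers $\psi_k=\|P_0\zeta_k\|_2=\|P_{-k}\zeta_0\|_2$, $k\ge0$, are summable.}
\medskip

Under B2, $d_t=\sum_{k\ge0}P_t\zeta_{t+k}$ is a stationary and ergodic martingale difference sequence in $L^2$. As in FH20, the long-run variance is written as $2\pi c_f=\sum_{l\in\mathbb Z}\gamma_\zeta(l)$.

\begin{lemma}
Under B2 we have $2\pi c_f=E(d_0^2)$. If moreover $c_f>0$ and $\Delta_n\to0$, then
$$\var\Big(\sum_ta_t\zeta_t\Big)\to2\pi c_f\qquad\mbox{and}\qquad\sum_ta_t\zeta_t\stackrel{\cal D}\to N(0,2\pi c_f).$$
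\end{lemma}

\section{Asymptotic normality in the Semi-GARCH models}

In a Semi-GARCH model the returns are $r_t=\mu+\sqrt{v(\tau_t)h_t}\,\varepsilon_t$, where $v>0$ is the local variance function and $h_t$ is the conditional variance. Put $\varsigma_t=\ln(\varepsilon_t^2)$ and $\eta_t=\ln(h_t)$. Then $y_t=\ln[(r_t-\mu)^2]$ follows (\ref{model}) with
$$\zeta_t=\varsigma_t+\eta_t-E(\varsigma_0+\eta_0),\qquad m=\ln(v)+E(\varsigma_0+\eta_0).$$
The APARCH model (Ding et al., 1993) can be written as
\begin{equation}\label{aparch}
h_t^{\kappa/2}=\alpha_0+\sum_{i=1}^qc_i(\varepsilon_{t-i})h_{t-i}^{\kappa/2},\qquad c_i(x)=\alpha_i(|x|-\gamma_ix)^\kappa+\beta_i,
\end{equation}
with $\kappa,\alpha_0>0$, $\alpha_i,\beta_i\ge0$ and $|\gamma_i|\le1$. Unequal orders are obtained by setting coefficients to zero. The GARCH model (Bollerslev, 1986) is the case $\kappa=2$, $\gamma_i=0$. The EGARCH model (Nelson, 1991) is
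\begin{equation}\label{egarch}
\eta_t=\alpha_0+\sum_{k\ge1}\beta_kg(\varepsilon_{t-k}),\qquad g(x)=\vartheta x+\gamma(|x|-E|\varepsilon_0|),
\end{equation}
with real coefficients. We assume the following.

\medskip
{\bf B3.} {\it $\varepsilon_0$ has a continuous distribution with mean zero, variance one and $E(\varsigma_0^2)<\infty$. Either $h_t$ is a stationary solution of (\ref{aparch}) with $E(h_t)<\infty$, or it is given by (\ref{egarch}) with $\sum_k|\beta_k|<\infty$.}
\medskip

The conditions of Theorem 3 in FH20 imply B1 and B3. Indeed, their A3$'$ gives $K=o(n^{1/2})$. Their innovations have a bounded density and unit variance, so that $E(\varsigma_0^2)<\infty$. Their models are stationary with $E(h_t)=1$, and the summability of the $\beta_k$ is part of their A6$'$.

\begin{lemma}
Under B3 the process $\zeta_t$ satisfies B2, and $c_f>0$.
\end{lemma}

The reason for $c_f>0$ is that the later effects of an innovation cannot cancel its immediate effect $\ln(\varepsilon_0^2)$. For $\varepsilon_0>0$, they are monotone in $\varepsilon_0$ under (\ref{aparch}) and affine under (\ref{egarch}).

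We adopt the normalization of FH20. Let $\nu_m=(p+1)/(2p+3)$, let $B_n=E[\hat m(\tau)]-m(\tau)$, and let $V_n$ be any sequence with $\var[\hat m(\tau)]=n^{-2\nu_m}V_n[1+o(1)]$.

\begin{theorem}
Under B1 and B3 we have $\var[\hat m(\tau)]=2\pi c_f\|w\|^2[1+o(1)]$ with $c_f>0$, and
\begin{equation}\label{clt}
n^{\nu_m}[\hat m(\tau)-m(\tau)-B_n]/\sqrt{V_n}\stackrel{\cal D}\to N(0,1).
\end{equation}
\end{theorem}

Theorem 1 follows at once from Lemmas 1 to 3, because
$$\hat m(\tau)-m(\tau)-B_n=\|w\|\sum_ta_t\zeta_t.$$
It contains Theorem 3 of FH20, including the case of boundary points. The smoothness of $m$, the lower bounds on $K$, the order of $\lambda$, the fourth and exponential moments and the mixing conditions assumed there are not required. Nor does the EGARCH model have to be of first order.

A comment on $V_n$ is in order. In (\ref{clt}), as in the proof of FH20, it stands for the rescaled finite sample variance. The discussion preceding their theorem suggests that $V_n$ is also bounded. The next result, which plays no part in the proof of Theorem 1, shows that boundedness cannot be added to the statement.

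\begin{proposition}
Let B1 and B3 hold and let $\tau$ be a design point. If $Kn^{-1/(2p+3)}\to\infty$ and $\lambda^*=O[n^{2/(2p+3)}]$, then $V_n\to\infty$.
\end{proposition}

This covers the choice $K\sim n^{1/(2p+2)}$, $\lambda^*\sim n^{2/(2p+3)}$ proposed in FH20. For that choice their Theorem 3 holds, but the variance bound in their Lemma 1 does not.

\section{Concluding remarks}

Asymptotic normality in the P-Spline-GARCH rests on the fact that the weight vector lies in the column space of $T$. The same proof therefore applies to any other basis of the spline space and any non-negative quadratic penalty, for instance to B-splines with a difference penalty. Like Theorem 3 of FH20, our result concerns a non-random smoothing parameter and returns centered at the true mean. The distribution of the estimator with a data-driven $\lambda$ is a separate question, which is not addressed here.

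\section*{References}
\begin{description}
\setlength\itemsep{0pt}

\item Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. {\it Bernoulli}, 9, 201--227.

\item Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. {\it J. Econometrics}, 31, 307--327.

\item Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. {\it J. Econometrics}, 52, 115--127.

\item Caron, E. and Dede, S. (2018). Asymptotic distribution of least squares estimators for linear models with dependent errors: regular designs. arXiv:1710.05963.

\item Carrasco, M. and Chen, X. (2002). Mixing and moment properties of various GARCH and stochastic volatility models. {\it Econometric Theory}, 18, 17--39.

\item Claeskens, G., Krivobokova, T. and Opsomer, J. (2009). Asymptotic properties of penalized spline estimators. {\it Biometrika}, 96, 529--544.

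\item Dedecker, J., Merlev\`ede, F. and Peligrad, M. (2011). Invariance principles for linear processes with application to isotonic regression. {\it Bernoulli}, 17, 88--113.

\item Ding, Z., Granger, C.W.J. and Engle, R.F. (1993). A long memory property of stock market returns and a new model. {\it J. Empirical Finance}, 1, 83--106.

\item Eilers, P.H.C. and Marx, B.D. (1996). Flexible smoothing with B-splines and penalties. {\it Statist. Sci.}, 11, 89--121.

\item Feng, Y. and H\"ardle, W.K. (2020). A data-driven P-spline smoother and the P-Spline-GARCH models. arXiv:2010.09376.

\item Gordin, M.I. (1969). The central limit theorem for stationary processes. {\it Soviet Math. Dokl.}, 10, 1174--1176.

\item Hannan, E.J. (1973). Central limit theorems for time series regression. {\it Z. Wahrsch. Verw. Gebiete}, 26, 157--170.

\item Hannan, E.J. (1979). The central limit theorem for time series regression. {\it Stoch. Proc. Appl.}, 9, 281--289.

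\item H\"ormann, S. (2008). Augmented GARCH sequences: dependence structure and asymptotics. {\it Bernoulli}, 14, 543--561.

\item Huang, J.Z. (2003). Local asymptotics for polynomial spline regression. {\it Ann. Statist.}, 31, 1600--1635.

\item Lee, O. and Shin, D.W. (2004). Strict stationarity and mixing properties of asymmetric power GARCH models allowing a signed volatility. {\it Economics Letters}, 84, 167--173.

\item Li, Y. and Ruppert, D. (2008). On the asymptotics of penalized splines. {\it Biometrika}, 95, 415--436.

\item McLeish, D.L. (1974). Dependent central limit theorems and invariance principles. {\it Ann. Probab.}, 2, 620--628.

\item Nelson, D.B. (1991). Conditional heteroskedasticity in asset returns: a new approach. {\it Econometrica}, 59, 347--370.

\item Peligrad, M. and Utev, S. (1997). Central limit theorem for linear processes. {\it Ann. Probab.}, 25, 443--456.

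\item Peligrad, M. and Utev, S. (2006). Central limit theorem for stationary linear processes. {\it Ann. Probab.}, 34, 1608--1622.

\item Xiao, L. (2019). Asymptotic theory of penalized splines. {\it Electron. J. Statist.}, 13, 747--794.

\item Xiao, L., Li, Y., Apanasovich, T.V. and Ruppert, D. (2012). Local asymptotics of P-splines. arXiv:1201.0708.

\end{description}

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent{\bf Appendix. Proofs}

\medskip
\noindent The letter $C$ denotes constants whose value may change from line to line.

\medskip
\noindent{\bf Proof of Lemma 1.} For polynomials $Q$ of degree at most $p$ and all $N\ge p+1$,
\begin{equation}\label{poly}
\max_{[0,1]}Q^2+\max_{[0,1]}(Q')^2\le\frac CN\sum_{i=1}^NQ(i/N)^2,
\end{equation}
where $C$ depends only on $p$. Indeed, as quadratic forms in the coefficients of $Q$, the averages $N^{-1}\sum_iQ(i/N)^2$ are positive definite and converge to the positive definite form $\int_0^1Q^2$. Their smallest eigenvalues are thus bounded away from zero.

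By (\ref{weights}), the $a_t$ belonging to one knot interval are $Q(1/N),\dots,Q(N/N)$ for such a polynomial, with $N\ge\lfloor n\delta\rfloor$. The squared increments within the interval add up to at most $\max(Q')^2$. For increments across its two ends we use $(x-y)^2\le2x^2+2y^2$, which charges at most $4\max Q^2$ to this interval. Now apply (\ref{poly}), sum over the intervals and use $\sum_ta_t^2=1$. The bound on $\max_ta_t^2$ is immediate from (\ref{poly}). \hfill$\Diamond$

\medskip
\noindent{\bf Proof of Lemma 2.} The $\sigma$-field $\bigcap_t{\cal F}_t$ is trivial, so $\zeta_t=\sum_{k\ge0}P_{t-k}\zeta_t$ in $L^2$. Hence $\gamma_\zeta(l)=\sum_{k\ge0}E(P_0\zeta_k\cdot P_0\zeta_{k+l})$, where $P_0\zeta_j=0$ for $j<0$. The sum over $l$ converges absolutely by B2 and equals $\sigma^2:=E(d_0^2)$.

The same expansion gives
$$\sum_ta_t(\zeta_t-d_t)=\sum_{k\ge0}\sum_t(a_{t+k}-a_t)P_t\zeta_{t+k}.$$
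For fixed $k$ the terms are orthogonal, and $[\sum_t(a_{t+k}-a_t)^2]^{1/2}\le\min(2,k\Delta_n)$. By dominated convergence,
$$\Big\|\sum_ta_t(\zeta_t-d_t)\Big\|_2\le\sum_{k\ge0}\psi_k\min(2,k\Delta_n)\to0.$$
Since $\sum_ta_td_t$ has variance $\sigma^2$, it only remains to show that it tends to $N(0,\sigma^2)$.

The martingale central limit theorem (McLeish, 1974, Theorem 2.3) states that the row sums of a martingale difference array $X_{nt}$ tend to $N(0,\sigma^2)$, provided that $E(\max_tX_{nt}^2)$ is bounded and that $\max_t|X_{nt}|\to0$ and $\sum_tX_{nt}^2\to\sigma^2>0$ in probability. Take $X_{nt}=a_td_t$. The first two conditions hold because, for every $c>0$,
$$E(\max_ta_t^2d_t^2)\le c^2+E\big[d_0^2\,{\bf 1}(\Delta_n|d_0|>c)\big]\to c^2.$$
For the third, note that $\sum_t|a_{t-k}^2-a_t^2|\le2k\Delta_n$ by the Cauchy--Schwarz inequality. Replacing each $d_t^2$ by $L^{-1}\sum_{k=1}^Ld_{t+k}^2$ therefore gives
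$$E\Big|\sum_ta_t^2d_t^2-\sigma^2\Big|\le2L\Delta_n\sigma^2+E\Big|\frac1L\sum_{k=1}^Ld_k^2-\sigma^2\Big|.$$
Let $n\to\infty$ and then $L\to\infty$. The last term tends to zero by the $L^1$ ergodic theorem. \hfill$\Diamond$

\medskip
\noindent{\bf Proof of Lemma 3.} i) {\it Condition B2.} Under (\ref{egarch}) we have $P_0\zeta_k=\beta_kg(\varepsilon_0)$ for $k\ge1$, and B2 follows. Under (\ref{aparch}), put $z_t=h_t^{\kappa/2}$ and $\omega=\alpha_0/q$, and let $Z_t$ be the vector with entries
$$Z_{t,j}=\sum_{i=j}^q\big[\omega+c_i(\varepsilon_{t+j-1-i})z_{t+j-1-i}\big]\le z_{t+j-1},\qquad j=1,\dots,q.$$
Then $Z_{t,1}=z_t$ and $Z_t=\omega{\bf 1}+A_{t-1}Z_{t-1}$. Here ${\bf 1}$ is the vector of ones, and the i.i.d. matrices $A_t$ have first column $(c_1(\varepsilon_t),\dots,c_q(\varepsilon_t))'$, ones on the superdiagonal and zeros elsewhere. With $\Pi_0=I$ and $\Pi_j=A_{-1}\cdots A_{-j}$, iteration yields
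\begin{equation}\label{iter}
Z_0=\omega\sum_{j=0}^{k-1}\Pi_j{\bf 1}+\Pi_kZ_{-k},\qquad k\ge1.
\end{equation}
All entries are non-negative. Let $|\cdot|$ denote the sum of the entries and put $s=\min(1,2/\kappa)$, so that $E|Z_t|^s\le C$ by B3. By (\ref{iter}), $\omega\sum_{j\ge0}|\Pi_j|\le|Z_0|$. Thus $e_k=E|\Pi_k|^s$ is finite and tends to zero by dominated convergence. Independence gives $e_{j+k}\le e_je_k$, whence $e_k\le C\rho^k$ for some $\rho<1$.

Let $R_k$ be the first entry of $\Pi_kZ_{-k}$ and put $\eta^{(k)}=(2/\kappa)\ln(z_0-R_k)$. By (\ref{iter}), $z_0-R_k\ge\omega$, and $\eta^{(k)}$ depends only on the $\varepsilon_t$ with $-k<t<0$. Moreover,
$$0\le\eta_0-\eta^{(k)}\le(2/\kappa)\ln(1+R_k/\omega)\le CR_k^{s/4},$$
and $E(R_k^{s/2})\le(e_kE|Z_{-k}|^s)^{1/2}$. Hence $\|\eta_0-\eta^{(k)}\|_2\le C\rho^{k/4}$. The same argument applies at every time $t$, so $\eta_t$ is a fixed function of $(\varepsilon_{t-1},\varepsilon_{t-2},\dots)$. It lies in $L^2$, because $h_t$ is integrable and bounded away from zero. Since $P_{-k}\varsigma_0=P_{-k}\eta^{(k)}=0$ for $k\ge1$, we get $\psi_k\le C\rho^{k/4}$. This proves B2.

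\smallskip
ii) {\it Positivity.} By the first assertion of Lemma 2 it suffices to show that $d_0$ is not a.s. zero. As $E(\zeta_k|{\cal F}_{-1})$ is centered and independent of $\varepsilon_0$, we have $E(P_0\zeta_k|\varepsilon_0)=E(\zeta_k|\varepsilon_0)$. Therefore $E(d_0|\varepsilon_0)=G(\varepsilon_0)$, where
$$G(x)=\ln(x^2)-E(\varsigma_0)+\sum_{k\ge1}g_k(x),\qquad g_k(x)=E(\eta_k|\varepsilon_0=x)-E(\eta_0).$$
Here $g_k$ is defined by integrating out the other innovations, and by B2 the series converges for almost every value of $\varepsilon_0$.

Consider $x>0$. Under (\ref{aparch}) each $c_i$ is non-decreasing there. So is $\eta^{(k)}$ in each of its arguments, and so is its increasing limit $\eta_0$. Hence every $g_k$ is non-decreasing, and $G$ is strictly increasing where the series converges. Under (\ref{egarch}), $g_k=\beta_kg$ is affine for $x>0$, and $G$ is strictly concave. In both cases $G$ has at most two positive zeros. But $\varepsilon_0$ has no atoms and $P(\varepsilon_0>0)>0$. Thus $G(\varepsilon_0)$, and with it $d_0$, is not a.s. zero. \hfill$\Diamond$

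\medskip
\noindent This completes the proof of Theorem 1. The remaining argument concerns only the comment on $V_n$.

\medskip
\noindent{\bf Proof of Proposition 1.} For any spline $f=b'\theta$, (\ref{weights}) gives
\begin{equation}\label{repr}
f(\tau)=w'T\theta+\lambda^*u'D\theta\le\|w\|\,\|T\theta\|+(\lambda^*u'Du)^{1/2}(\lambda^*\theta'D\theta)^{1/2}.
\end{equation}
Let $\tau=\tau_t$. The equality with $\theta=u$ and Lemma 1 show that
$$\lambda^*u'Du\le w_t\le C\|w\|(n\delta)^{-1/2}.$$
Fix $c>0$ and put $M=\lfloor cn^{-1/(2p+3)}/\delta\rfloor$ and $\ell=M\delta$, so that $M\to\infty$. Let $\varphi$ be the B-spline of degree $p$ with knots $0,\dots,p+1$. It is a linear combination of the $(x-i)_+^p$, $0\le i\le p+1$, vanishes outside $[0,p+1]$ and equals $x^p/p!$ on $[0,1]$. With $x_*=\delta\lfloor\tau/\delta\rfloor$, take
$$f(x)=\frac1M\sum_{j=1}^M\varphi\Big(\frac{x-x_*+j\delta}{\ell}\Big).$$
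This is a combination of $(p+2)M$ truncated powers at distinct multiples of $\delta$, with coefficients bounded by $CM^{-1}\ell^{-p}$. On $[0,1]$, those with a knot outside $(0,1)$ are polynomials. Hence $f=b'\theta$ there, with $\theta'D\theta\le CM^{-1}\ell^{-2p}$. Since $f$ is bounded and its support has length at most $(p+2)\ell$, we also have $\|T\theta\|^2\le Cn\ell$. Finally, $f(\tau)$ is a Riemann sum tending to $\int_0^1\varphi=1/(p+1)!$.

With $W=\|w\|\sqrt{n\ell}$, inequality (\ref{repr}) becomes
$$\frac1{(p+1)!}+o(1)\le CW+C\Big(\frac{W}{\sqrt M}\cdot\frac{\lambda^*}{n\ell^{2p+1}}\Big)^{1/2},$$
where $C$ depends only on $p$. As $\lambda^*/(n\ell^{2p+1})$ is bounded and $M\to\infty$, it follows that $\liminf W\ge W_0$ for some $W_0>0$ depending only on $p$. Since $n\ell\sim cn^{2\nu_m}$, this means $\liminf n^{2\nu_m}\|w\|^2\ge W_0^2/c$. Now let $c\to0$ and apply the variance formula of Theorem 1. \hfill$\Diamond$

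\end{document}
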